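\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\step}[2]{\par\smallskip\noindent\emph{Step #1: #2.}}
\newcommand{\case}[2]{\par\smallskip\noindent\emph{Case #1: #2.}}

\title[Multimodal sampling in doubly logarithmic time]{Sequential Monte Carlo for multimodal distributions on~$\R^d$ in doubly logarithmic time}
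\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Han proved that annealed sequential Monte Carlo samples from a double-well Gibbs measure on~$\R^d$ at temperature~$\eta$ in time polynomial in~$1/\eta$. We show that the temperature can be squared at every level if the Langevin step is replaced by a move built from a local polynomial interpolant of the energy. An error~$\delta$ is then achieved with probability~$1-\theta$ using $O(\delta^{-2}\log(2/\theta)(\log\log(1/\eta))^2)$ evaluations of the energy and operations on real numbers. This holds for any number of nondegenerate wells, and for every real analytic energy of superlogarithmic growth. When the energy has finitely many global minimizers, a variant of the algorithm lowers the cost to $O(\log\log(1/\eta)+\delta^{-2}\log(2/\theta))$. We prove that this is optimal for the double wells considered by Han.
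\end{abstract}

\subjclass[2020]{Primary: 65C05. Secondary: 60J22, 65C35, 14P10, 68Q25}
\keywords{Sequential Monte Carlo, annealing, multimodal distributions, query complexity.}
\maketitle

\section{Introduction}

We show that an annealed Sequential Monte Carlo algorithm (Algorithm~\ref{a:main}) samples from low temperature multimodal distributions on~$\R^d$ at a cost that is quadratic in the \emph{iterated logarithm} of the inverse temperature, in every fixed dimension. The main theorem of Han~\cite{Han} gives the same error guarantee for nondegenerate double wells, at a cost that is a power of the inverse temperature. We need no assumption on the number of wells, their masses or the saddles, and for analytic energies the minimizers may be degenerate or non-isolated. In the setting of~\cite{Han} we determine the optimal cost up to a constant factor.

Section~\ref{s:informal} describes the algorithm and the results informally, and Section~\ref{s:related} compares them with earlier work. Precise statements are in Section~\ref{s:main}.

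\subsection{Informal statement of the main results}\label{s:informal}
The Gibbs distribution of an energy $U\colon\R^d\to\R$ at temperature~$\epsilon>0$ has density
\[
 \pi_\epsilon=\frac{\tilde\pi_\epsilon}{Z_\epsilon},\qquad
 \tilde\pi_\epsilon\defeq e^{-U/\epsilon},\qquad Z_\epsilon\defeq\int_{\R^d}\tilde\pi_\epsilon\,dx .
\]
Given a small temperature~$\eta$ and $\delta,\theta\in(0,1)$, we seek random points $x^1,\dots,x^N$ such that every bounded, measurable, nonconstant function~$h$ satisfies
\begin{equation}\label{e:goal}
 \P\Big(\Big|\frac1N\sum_{i=1}^Nh(x^i)-\int h\,\pi_\eta\,dx\Big|<\|h\|_\osc\,\delta\Big)\ge1-\theta ,
\end{equation}
where $\|h\|_\osc=\sup h-\inf h$. This is the conclusion of the main theorem of~\cite{Han}. After rescaling~$U$ we may assume $\eta\le1/4$.

The Annealed Sequential Monte Carlo (ASMC) algorithm of~\cite{HIS,Han} lowers the temperature in about~$1/\eta$ steps. At each of them it runs the Langevin diffusion, weights the particles and resamples. We keep this structure, but change the move and the weights so that we can use the schedule
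\begin{equation}\label{e:schedule}
 M\defeq1+\lfloor\log_2\log_4(1/\eta)\rfloor,\qquad
 \eta_k\defeq\eta^{2^{k-M}},\qquad 1\le k\le M .
\end{equation}
Thus $\eta_1\in(\frac1{16},\frac14]$, $\eta_{k+1}=\eta_k^2$ and $\eta_M=\eta$. We abbreviate $\pi_k=\pi_{\eta_k}$ and $\tilde\pi_k=\tilde\pi_{\eta_k}$.

The move has two parameters, a degree~$n$ and a radius~$R$. Let $|\cdot|$ be the maximum norm, let $B(y,r)=\{x:|x-y|\le r\}$, and put
\[
 Q\defeq B(0,R),\qquad \ell_k\defeq\eta_k^{2/n}.
\]
For $y\in Q$ let $P_{k,y}$ be the polynomial of degree at most~$n$ in each variable that interpolates~$U$ on the uniform grid of $(n+1)^d$ points in $B(y,2\ell_k)$. Define
\begin{gather*}
 p_{k,y}\defeq\min_{B(y,\ell_k)}P_{k,y},\qquad
 \tilde f_{k,y}\defeq\one_{B(y,\ell_k)}\Big(1+\frac{P_{k,y}-p_{k,y}}{\eta_{k+1}}\Big)^{-2d},\\
 D_{k,y}\defeq\{x\in B(y,2\ell_k):P_{k,y}(x)\le p_{k,y}+\eta_k\}.
\end{gather*}
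From the interpolation data alone, Lemma~\ref{l:sampler} constructs probability densities $f_{k,y}$ and $b_{k,y}$ that can be sampled and evaluated at bounded cost, and that satisfy
\begin{equation}\label{e:fb}
 f_{k,y}\asymp\frac{\tilde f_{k,y}}{\int\tilde f_{k,y}\,dx},\qquad
 b_{k,y}\asymp\frac{\one_{D_{k,y}}}{\vol(D_{k,y})} .
\end{equation}
Here~$\asymp$ means that each side is at most a constant times the other. In~\eqref{e:fb} this constant depends only on~$d$ and~$n$. Finally, let~$\nu$ be the product of~$d$ standard Cauchy densities.

\begin{algorithm}[htb]
\caption{ASMC with interpolated moves, to sample from~$\pi_\eta$.}\label{a:main}
\begin{algorithmic}[1]
\Require Temperature~$\eta$ and energy~$U$.
\item[\textbf{Tunable parameters:}] Degree~$n$, radius~$R$ and sample size~$N$.
\State Draw $z^1,\dots,z^N$ independently from~$\nu$, and set $w^i=\tilde\pi_1(z^i)/\nu(z^i)$.
\State\label{i:resample} Draw $x_1^1,\dots,x_1^N$ independently from $\{z^i\}$, with probabilities proportional to~$w^i$ (uniformly, if all the weights vanish).
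\For{$k=1,\dots,M-1$}
 \For{$i=1,\dots,N$, independently, with $x=x_k^i$,}
  \State Draw $y$ uniformly from $B(x,2\ell_k)$.
  \State If $y\in Q$, draw $z^i\sim f_{k,y}$ and set
   $w^i=2^d\,\dfrac{\tilde\pi_{k+1}(z^i)\,b_{k,y}(x)}{\tilde\pi_k(x)\,f_{k,y}(z^i)}$.
  \State If $y\notin Q$, set $z^i=x$ and
   $w^i=2^d\,\dfrac{\tilde\pi_{k+1}(x)}{\tilde\pi_k(x)}\,\one_{\{|x-y|\le\ell_k\}}$.
 \EndFor
 \State Resample as in line~\ref{i:resample} to obtain $x_{k+1}^1,\dots,x_{k+1}^N$.
\EndFor
\State\Return $(x^1,\dots,x^N)=(x_M^1,\dots,x_M^N)$.
\end{algorithmic}
\end{algorithm}

We measure cost in the real number model. Each of the following counts as one \emph{operation}: an evaluation of~$U$, an arithmetic operation, a comparison, an exponential, a logarithm, the generation of a uniform random number, and the computation of the real roots of a univariate polynomial whose degree is bounded in terms of~$d$ and~$n$. The \emph{cost} of an algorithm is its expected number of operations. The next theorem summarizes Proposition~\ref{p:examples} and Theorems~\ref{t:main}--\ref{t:lower}.

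\begin{theorem}\label{t:intro}
Suppose $U(x)/\log|x|\to\infty$ as $|x|\to\infty$. Suppose also that either~$U$ is real analytic, or $U\in C^6$ and its Hessian is nondegenerate at every global minimizer. There is a constant~$C$, depending on~$U$ and~$d$, such that the following hold.
\begin{enumerate}
\item With suitable parameters, Algorithm~\ref{a:main} achieves~\eqref{e:goal} at cost at most
\[
 \frac{C}{\delta^2}\log\Big(\frac2\theta\Big)\Big(\log\log\frac1\eta\Big)^2 .
\]
\item If~$U$ has finitely many global minimizers, a variant (Algorithm~\ref{a:finite}) achieves~\eqref{e:goal} at cost at most
\begin{equation}\label{e:optimal}
 C\Big(\log\log\frac1\eta+\frac1{\delta^2}\log\frac2\theta\Big).
\end{equation}
\end{enumerate}
For small $\eta,\delta,\theta$, no algorithm improves on~\eqref{e:optimal} by more than a constant factor in the worst case over nondegenerate double wells of equal depth.
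\end{theorem}

For comparison, the parameters in~\cite[Theorem~1.1]{Han} give a total simulation time of order $\eta^{-7}\delta^{-14/3}\theta^{-4/3}$, up to logarithms. Some change to the algorithm is necessary for Theorem~\ref{t:intro}: ASMC with Langevin moves needs time at least of order $\log(1/\eta)$, whatever the schedule (Remark~\ref{r:langevin}).

The mechanism behind Theorem~\ref{t:intro} differs from the one in~\cite{Han}, where the ratio $\pi_{k+1}/\pi_k$ is bounded. With the schedule~\eqref{e:schedule}, consecutive measures are almost mutually singular. However, the $\pi_{k+1}$-mass of a cube of size~$\ell_k$ is still bounded by a constant times the $\pi_k$-mass of a slightly larger cube. On such a cube, a bounded number of values of~$U$ determines~$U$ to within~$\eta_{k+1}$. The move therefore handles the scales below~$\ell_k$, and resampling handles those above. To show that errors are not amplified, we run the algorithm backwards in temperature. The displacements of the backward chain below temperature~$\eta_k$ add up to less than~$\ell_k$, so that all later levels together act like a single one. No spectral estimate is needed.

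We close with some comments on scope. Theorem~\ref{t:intro} applies, for example, to $((x_1^2+x_2^2)^2-x_1^2+x_2^2)^2$, whose minimizers form a self-intersecting curve. The algorithms use only values of~$U$, and involve no time discretization. As in~\cite{Han}, the parameters must exceed thresholds that depend on~$U$, and the constants are not explicit. Ours grow at least exponentially in~$d$, so the results concern the dependence on $\eta,\delta,\theta$ and not practical performance in high dimensions. We count operations on real numbers and not on bits, since merely writing down a sample takes about $\log(1/\eta)$ bits. The bounds on the number of evaluations of~$U$ do not depend on this convention.

\subsection*{Plan of the paper}
Section~\ref{s:main} contains the assumptions and the theorems. In Section~\ref{s:proof} we deduce the upper bounds from four lemmas, which are proved in Sections~\ref{s:weights}--\ref{s:sampler}. We verify the assumptions for nondegenerate and for analytic energies in Section~\ref{s:volume}, and prove the lower bound in Section~\ref{s:lower}.

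\subsection{Related work}\label{s:related}
Han, Iyer and Slep\v cev~\cite{HIS} bounded the cost of ASMC on the torus by roughly~$\eta^{-4}\delta^{-2}$, and Han~\cite{Han} treated~$\R^d$. For Langevin annealed importance sampling, mean square bounds with cost $\eta^{-2}\delta^{-2}$, up to logarithms, were proved on the torus by Agarwal, Iyer, Jameson, Son and Wimmer~\cite{AIJSW}, and on~$\R^d$ by Son~\cite{SonAIS}. These are the best published rates that we know for annealing in this setting. Polynomial bounds for tempering chains appear in~\cite{SonPT}. All these works assume nondegenerate critical points. Error bounds for multimodal SMC under abstract local mixing conditions are given in~\cite{Sch,PJT,MS,LSG}.

For nondegenerate wells, the closest idea is importance sampling from the Laplace approximation. Its efficiency at low temperature was established by Schillings, Sprungk and Wacker~\cite{SSW}, and for several modes by Eg\'ea, Gu, Rudolf and Sprungk~\cite{EGRS}. That approximation is built from the minimizers and their inverse Hessians. Together with the quadratic convergence of Newton's method it suggests the rate~\eqref{e:optimal} for nondegenerate wells, and this motivated the schedule~\eqref{e:schedule}. It is not available for degenerate or non-isolated minimizers. Smoothness alone cannot give such a rate, as Holzm\"uller and Bach~\cite{HB} obtain lower bounds that are polynomial in~$1/\eta$ over a ball of~$C^m$.

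Several of our tools are borrowed. Weights defined by a backward kernel are due to Del Moral, Doucet and Jasra~\cite{DDJ}. The martingale decomposition of the error, and its control through Feynman--Kac propagators, follow~\cite{DM,Sch}. Drawing a random center and then sampling near it is the idea of the proximal sampler~\cite{LST}. Local polynomial surrogates were used for sampling in~\cite{LM,CMPS}, and Algorithm~\ref{a:finite} uses branch and bound, in the spirit of~\cite{Mun}. Section~\ref{s:sampler} relies on the preparation theorem~\cite{Par,LR,DS}, and adapts to sampling the way it is used for integration in~\cite{CLR}. The computation of sublevel volumes by resolution of singularities is classical, see~\cite{Wat}. Our lower bound is related to the classical limits on the order of root finding methods~\cite{BWW}.

\section{Main Results}\label{s:main}

Adding a constant to~$U$ does not affect our algorithms, so in the analysis we take $\min U=0$. We write
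\[
 S_t\defeq\{x:U(x)\le t\},\qquad V(t)\defeq\vol(S_t).
\]
The first assumption concerns regularity and growth.

\begin{assumption}\label{A:reg}
We have $U\in C^{n+1}(\R^d)$ with $n\ge3$, and $U(x)/\log|x|\to\infty$ as $|x|\to\infty$. All global minimizers lie in the interior of $B(0,R-1)$.
\end{assumption}

The second assumption says that the sublevel sets do not shrink abruptly, and that a lower sublevel set does not concentrate where a higher one has little of its volume.

\begin{assumption}\label{A:vol}
There exist $\kappa\in(2/n,1]$, $t_0\in(0,1)$ and $C_0\ge1$ such that for all $0<t\le\epsilon\le t_0$, $y\in\R^d$ and $r>0$,
\begin{align}
 V(\epsilon)&\le C_0(\epsilon/t)^{d/2}\,V(t),\label{e:doubling}\\
 \frac{\vol(B(y,r)\cap S_t)}{V(t)}&\le C_0\,\frac{\vol(B(y,r+C_0\epsilon^\kappa)\cap S_\epsilon)}{V(\epsilon)} .\label{e:domination}
\end{align}
\end{assumption}

The third assumption is needed only for the bound~\eqref{e:optimal}.

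\begin{assumption}\label{A:finite}
For every $\epsilon\le t_0$, the set $S_\epsilon$ is covered by at most~$C_0$ cubes of the form $B(z,C_0\epsilon^\kappa)$.
\end{assumption}

These conditions hold for all the energies in Theorem~\ref{t:intro}.

\begin{proposition}\label{p:examples}
Suppose $U(x)/\log|x|\to\infty$ as $|x|\to\infty$, and let~$R$ be sufficiently large.
\begin{enumerate}
\item If $U\in C^6$ has a nondegenerate Hessian at every global minimizer, then Assumptions~\ref{A:reg}--\ref{A:finite} hold with $n=5$ and $\kappa=1/2$.
\item If~$U$ is real analytic, then Assumptions~\ref{A:reg} and~\ref{A:vol} hold for all sufficiently large~$n$. If moreover~$U$ has finitely many global minimizers, then Assumption~\ref{A:finite} holds as well.
\end{enumerate}
\end{proposition}

The first part covers the energies of~\cite{Han}. Indeed, these satisfy $U\ge0$ and $\liminf_{|x|\to\infty}|\nabla U|>0$, and following a steepest descent curve from~$x$ shows that $U(x)\ge c|x|-C$. The proof of the proposition also shows that its constants do not deteriorate when two wells have nearly equal depth.

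In the next two theorems, the constants depend on~$U$ only through $d,n,R,\kappa,t_0,C_0$, upper bounds for $\|U\|_{C^{n+1}(B(0,R+2))}$ and $\sup e^{-U}/\nu$, and a lower bound for
\[
 u_0\defeq\inf_{x\notin B(0,R-1)}U(x)>0 .
\]

\begin{theorem}\label{t:main}
Under Assumptions~\ref{A:reg} and~\ref{A:vol} there is a constant~$C_N$ with the following property. Let $\eta\in(0,\frac14]$ and $\delta,\theta\in(0,1)$, let~$M$ be given by~\eqref{e:schedule}, and let
\begin{equation}\label{e:N}
 N\ge\frac{C_NM}{\delta^2}\log\Big(\frac2\theta\Big).
\end{equation}
Then the output of Algorithm~\ref{a:main} satisfies~\eqref{e:goal}. The algorithm evaluates~$U$ at most $((n+1)^d+2)MN$ times, and its cost is at most $C(d,n)MN$.
\end{theorem}

Under Assumption~\ref{A:finite}, boundedly many cubes carry almost all the mass at each level. The intermediate particles can then be replaced by a deterministic set of centers. This gives Algorithm~\ref{a:finite}, which is stated in Section~\ref{s:finite} and has a starting level~$k_*$ as an extra parameter.

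\begin{theorem}\label{t:finite}
Let Assumptions~\ref{A:reg}--\ref{A:finite} hold. For every sufficiently large~$k_*$ there are constants $C_N$ and $C$ with the following property. If $\eta\in(0,\frac14]$, $\delta,\theta\in(0,1)$ and $N\ge C_N\delta^{-2}\log(2/\theta)$, then the output of Algorithm~\ref{a:finite} satisfies~\eqref{e:goal}, and its cost is at most $C(M+N)$.
\end{theorem}

For the lower bound we allow stronger access to~$U$. A \emph{query} at a point returns the value of~$U$ and all of its derivatives there.

\begin{theorem}\label{t:lower}
In every dimension there are constants $c,\eta_0>0$ and a family~$\mathcal U$ of smooth double wells of equal depth with the following properties. The members of~$\mathcal U$ satisfy the hypotheses of~\cite{Han} and Assumptions~\ref{A:reg}--\ref{A:finite}, with $n=5$ and common constants. If $\eta\le\eta_0$, and a randomized algorithm achieves~\eqref{e:goal} with $\delta=1/4$ and $\theta=1/2$ for all $U\in\mathcal U$, then for some $U\in\mathcal U$ its expected number of queries is at least $c\log\log(1/\eta)$.
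\end{theorem}

The second term in~\eqref{e:optimal} is necessary by a known result. For small $\delta$ and $\theta$, estimating the mean of an arbitrary $[0,1]$-valued function on a large finite set to within~$\delta$, with probability $1-\theta$, takes $c\delta^{-2}\log(1/\theta)$ function values~\cite{CEG}. Dividing~$\R^d$ into many cells of equal $\pi_\eta$-mass, we see that~\eqref{e:goal} forces $N\ge c\delta^{-2}\log(1/\theta)$. Hence Theorem~\ref{t:finite} is optimal on~$\mathcal U$. We do not know whether the factor~$M$ in~\eqref{e:N} can be avoided when there are infinitely many minimizers.

\section{Proof of the Main Results}\label{s:proof}

\subsection{Notation and convention}\label{s:notation}
The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $\eta,\delta,\theta,N$, the level~$k$ or the center~$y$. We write $\pi_k(\varphi)=\int\varphi\,\pi_k\,dx$.

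If~$z$ is a global minimizer, then $U(x)\le C|x-z|^2$ on $B(z,1)$. Together with the growth of~$U$, this gives
\begin{equation}\label{e:basic}
 e^{-U}\le C\nu,\qquad\text{and}\qquad ct^{d/2}\le V(t)\le eZ_t\le C\quad\text{for }0<t\le1 .
\end{equation}

We next separate off a bounded number of high temperature levels. There is an integer $k_0\ge1$, independent of~$\eta$, such that for $k_0\le k<M$ and $y\in Q$,
\begin{gather}
 |P_{k,y}-U|\le\eta_{k+1}\quad\text{on }B(y,2\ell_k),\label{e:interp}\\
 5\eta_k\le\min\{t_0,u_0\},\qquad C_0(5\eta_k)^\kappa<\frac{\ell_k}2,\qquad 3\sum_{j>k}\ell_j\le\frac{\ell_k}2,\label{e:scales}\\
 \pi_{k+1}\le\tfrac12\pi_k\quad\text{outside }B(0,R-1).\label{e:far}
\end{gather}
Since $\eta_k\le4^{-2^{k-1}}$, it is enough to check that these hold whenever~$\eta_k$ is small. The interpolation operator has norm at most $C(d,n)$ for the supremum norm, and it reproduces the Taylor polynomial of~$U$ of degree~$n$. Hence $|P_{k,y}-U|\le C\ell_k^{n+1}=C\ell_k\eta_{k+1}$, which gives~\eqref{e:interp}. The inequalities~\eqref{e:scales} follow from $\kappa>2/n$ and $\ell_{j+1}=\ell_j^2$. Finally, outside $B(0,R-1)$ we have $\pi_{k+1}/\pi_k\le C\eta_{k+1}^{-d/2}e^{-u_0/(2\eta_{k+1})}$ by~\eqref{e:basic}, which gives~\eqref{e:far}.

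\subsection{Proof of Theorem~\ref{t:main}}
The first lemma provides the densities in~\eqref{e:fb}. Recall that a function is \emph{semialgebraic} if its graph is a finite Boolean combination of sets defined by polynomial inequalities.

\begin{lemma}\label{l:sampler}
Let $g\colon\R^p\times[0,1]^d\to[0,1]$ be semialgebraic. There are a constant~$C_g$ and a procedure with the following property. For every $a\in\R^p$ with $I(a)\defeq\int g(a,x)\,dx>0$, there is a probability density~$q_a$ such that
\[
 \frac{g(a,x)}{C_gI(a)}\le q_a(x)\le\frac{C_g\,g(a,x)}{I(a)}\qquad\text{for all }x\in[0,1]^d .
\]
Given~$a$, the procedure evaluates~$q_a$ at a point, or draws a sample from~$q_a$, at cost at most~$C_g$.
\end{lemma}

To apply the lemma, map $B(y,2\ell_k)$ onto $[0,1]^d$ by a translation and a dilation. Let~$a$ consist of~$\eta_k$ and the values of~$U$ at the interpolation nodes. By the Tarski--Seidenberg theorem, $p_{k,y}$ is a semialgebraic function of~$a$. Thus $\tilde f_{k,y}$ and $\one_{D_{k,y}}$ are given by two semialgebraic functions of $(a,x)$ that depend only on~$d$ and~$n$. Both have positive integrals, and so we obtain~\eqref{e:fb}.

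We now normalize the weights. Call the first line of Algorithm~\ref{a:main} step~$0$, and the $k$-th pass through the outer loop step~$k$. If step~$k$ turns a particle~$x$ into the pair $(z,w)$, set
\[
 G_0\defeq\frac w{Z_{\eta_1}},\qquad G_k\defeq\frac{Z_{\eta_k}}{Z_{\eta_{k+1}}}\,w\quad(k\ge1),\qquad
 K_k\varphi(x)\defeq\E\big(G_k\varphi(z)\mid x\big).
\]
Step~$0$ has no input, and $K_0\varphi$ is the constant $\pi_1(\varphi)$. Resampling with the weights~$G_k$ is the same as resampling with the weights~$w$. The next lemma shows that they are bounded, although $\pi_{k+1}/\pi_k$ is not.

\begin{lemma}\label{l:weights}
We have $G_k\le C$ for $0\le k<M$. Moreover, for $k_0\le k<M$ and $y\in Q$,
\begin{equation}\label{e:envelope}
 \pi_{k+1}\le Cf_{k,y}\quad\text{on }B(y,\ell_k).
\end{equation}
\end{lemma}

The effect at level~$m$ of an error made at level~$k$ is governed by the propagator
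\[
 H_{k,m}\defeq K_kK_{k+1}\cdots K_{m-1}1,\qquad H_{m,m}\defeq1 .
\]
Lemma~\ref{l:weights} only gives $H_{k,m}\le C^{m-k}$. The key estimate is that there is no growth at all.

\begin{lemma}\label{l:prop}
For $1\le k<M$ and bounded~$\varphi$ we have $\pi_k(K_k\varphi)=\pi_{k+1}(\varphi)$. Moreover, $\sup H_{k,m}\le C$ for $1\le k\le m\le M$.
\end{lemma}

The last lemma converts these bounds into a Gaussian tail for the error. It does not use the specific form of the moves.

\begin{lemma}\label{l:conc}
Consider an algorithm with steps $0,\dots,M-1$, each of which moves and weights~$N$ particles independently and then resamples them as in Algorithm~\ref{a:main}. Suppose that $K_0\varphi=\pi_1(\varphi)$ and $\pi_k(K_k\varphi)=\pi_{k+1}(\varphi)$ for $1\le k<M$. Suppose also that all the weights~$G_k$ and propagators~$H_{k,m}$ take values in $[0,A]$, where $A\ge1$. Then for $\delta\in(0,1)$ and bounded nonconstant~$h$,
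\[
 \P\Big(\Big|\frac1N\sum_{i=1}^Nh(x_M^i)-\pi_M(h)\Big|\ge\|h\|_\osc\,\delta\Big)\le6\exp\Big(-\frac{N\delta^2}{640A^6M}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemmas~\ref{l:weights} and~\ref{l:prop}, the hypotheses of Lemma~\ref{l:conc} hold with a constant~$A$ independent of~$\eta$. Since $\log(6/\theta)\le3\log(2/\theta)$, the choice~\eqref{e:N} with $C_N=1920A^6$ gives~\eqref{e:goal}.

A move evaluates~$U$ at the interpolation nodes, at~$x$ and at~$z^i$. By Lemma~\ref{l:sampler} the rest of its cost is at most $C(d,n)$. Resampling costs $O(N)$, by generating sorted uniform variables from exponential spacings and merging them with the cumulative weights. The total cost is therefore at most $C(d,n)MN$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:finite}}\label{s:finite}
The \emph{greedy $\ell$-net} of a nonempty compact set $F\subset\R$ starts with $\min F$. Each further point is the smallest point of~$F$ that exceeds the previous one by at least~$\ell$, as long as there is one. Every point of~$F$ is within~$\ell$ of the net.

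\begin{algorithm}[htb]
\caption{Annealing with deterministic centers, to sample from~$\pi_\eta$.}\label{a:finite}
\begin{algorithmic}[1]
\Require Temperature~$\eta$ and energy~$U$.
\item[\textbf{Tunable parameters:}] $n$, $R$, $N$, and a starting level~$k_*$.
\State If $M\le k_*$, set $q=\nu$ and go to line~\ref{i:last}.
\State Let $\mathcal Y_{k_*}$ be the $d$-fold product of the greedy $\ell_{k_*}$-net of $[-R,R]$.
\For{$k=k_*,\dots,M-2$}
 \State Set $p_k=\min_{y\in\mathcal Y_k}p_{k,y}$.
 \State Set $E_k=\bigcup_{y\in\mathcal Y_k}\{x\in Q\cap B(y,\ell_k):P_{k,y}(x)\le p_k+3\eta_{k+1}\}$.
 \State Let $\mathcal Y_{k+1}$ be the product of the greedy $\ell_{k+1}$-nets of the~$d$ coordinate projections of~$E_k$.
\EndFor
\State Set $q=\frac12\nu+\frac1{2\#\mathcal Y_{M-1}}\sum_{y\in\mathcal Y_{M-1}}f_{M-1,y}$.
\State\label{i:last} Draw~$N$ independent points from~$q$, resample them with the weights $\tilde\pi_\eta/q$, and return the result.
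\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:finite}]
Fix $k_*\ge k_0$, and allow constants to depend on it. We show that $\pi_\eta\le Cq$, after which~\eqref{e:goal} follows from Lemma~\ref{l:conc} with a single step. If $M\le k_*$, then~$\eta$ is bounded below, $\pi_\eta\le C\nu$ by~\eqref{e:basic}, and the cost is $O(N)$. So let $M>k_*$.

\step{1}{The centers}
We claim that for $k_*\le k\le M-1$,
\begin{equation}\label{e:cover}
 \mathcal Y_k\subset Q,\qquad \#\mathcal Y_k\le C,\qquad S_{\eta_k}\subset\bigcup_{y\in\mathcal Y_k}B(y,\ell_k).
\end{equation}
This holds for $k=k_*$, because $\ell_{k_*}\ge c$, and $S_{\eta_{k_*}}\subset Q$ by~\eqref{e:scales}. Suppose it holds for some $k\le M-2$. One of the cubes then contains a global minimizer, so $|p_k|\le\eta_{k+1}$ by~\eqref{e:interp}. Using~\eqref{e:interp} again,
\[
 S_{\eta_{k+1}}\subset E_k\subset S_{5\eta_{k+1}} .
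\]
By Assumption~\ref{A:finite} and~\eqref{e:scales}, each projection of~$E_k$ is covered by at most~$C_0$ intervals of length less than~$\ell_{k+1}$. Each interval contains at most one point of the net, so $\#\mathcal Y_{k+1}\le C_0^d$. By construction $\mathcal Y_{k+1}\subset Q$, and every point of~$E_k$ is within $\ell_{k+1}$ of~$\mathcal Y_{k+1}$. This proves~\eqref{e:cover}.

\step{2}{The weights}
On $S_{\eta_{M-1}}$, the bound $\pi_\eta\le Cq$ follows from~\eqref{e:cover} and~\eqref{e:envelope}. Outside this set $U>\sqrt\eta$, so $U/\eta\ge U+1/(2\sqrt\eta)$. There~\eqref{e:basic} gives
\[
 \pi_\eta\le C\eta^{-d/2}e^{-1/(2\sqrt\eta)}e^{-U}\le C\nu\le Cq .
\]

\step{3}{The cost}
Each point of a net is a minimum, over $y\in\mathcal Y_k$, of quantities of the form
\[
 \min\{x_i:x\in Q\cap B(y,\ell_k),\ P_{k,y}(x)\le s,\ x_i\ge s'\},
\]
which we set to $R+1$ if the set is empty. This is a fixed semialgebraic function of the interpolation data and of $y,\ell_k,R,s,s'$. It is therefore computed at bounded cost (see the beginning of Section~\ref{s:sampler}). Thus each level costs~$O(1)$, and the last line costs $O(N)$ by Lemma~\ref{l:sampler}.
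\end{proof}

The next three sections supply the proofs of Lemmas~\ref{l:sampler}--\ref{l:conc}.

\section{Estimates for the weights and the propagators (Lemmas~\ref{l:weights} and~\ref{l:prop})}\label{s:weights}

When $k$ and $y\in Q$ are fixed, we drop them from $\ell,P,p,\tilde f,f,b,D$. We also write $\epsilon=\eta_k$ and $\epsilon'=\eta_{k+1}=\epsilon^2\le\epsilon/4$. For $k\ge k_0$, the bound~\eqref{e:interp} and $U\ge0$ imply
\begin{equation}\label{e:p}
 p\ge-\epsilon' .
\end{equation}

\subsection{Local masses at different temperatures}
Both lemmas follow from a comparison between the mass near~$y$ at any lower temperature and the volume of~$D$.

\begin{lemma}\label{l:local}
If $k_0\le k<M$, $y\in Q$ and $0<t\le\epsilon'$, then
\begin{equation}\label{e:local}
 \frac1{Z_t}\int_{B(y,3\ell/2)}\Big(1+\frac Ut\Big)^{-2d}dx\le C\min\Big\{1,\frac{\vol(D)}{Z_\epsilon}\Big\}.
\end{equation}
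\end{lemma}

\begin{proof}
\step{1}{Decomposition into sublevel sets}
Write $B=B(y,3\ell/2)$, and let $t\le s\le t_0$. We have
\[
 \int_B\Big(1+\frac Ut\Big)^{-2d}dx=2d\int_0^\infty\frac{\vol(B\cap S_{t\tau})}{(1+\tau)^{2d+1}}\,d\tau .
\]
For $\tau>s/t$ we bound the numerator by $\vol(B)\le3^d$. For $\tau\le s/t$ we apply~\eqref{e:domination} to the pair $t\tau\le s$, and use $V(t\tau)\le C(1+\tau)^{d/2}Z_t$, which follows from~\eqref{e:doubling} and~\eqref{e:basic}. This gives
\begin{equation}\label{e:layer}
 \int_B\Big(1+\frac Ut\Big)^{-2d}dx\le CZ_t\,\frac{\vol(B(y,\frac32\ell+C_0s^\kappa)\cap S_s)}{V(s)}+C\Big(\frac ts\Big)^{2d}.
\end{equation}
For $s=t_0$ the right hand side is at most $CZ_t$ by~\eqref{e:basic}. This is the first bound in~\eqref{e:local}.

\step{2}{The size of~$D$ and of~$Z_\epsilon$}
We claim that
\begin{equation}\label{e:D}
 B(y,2\ell)\cap S_{\epsilon/2}\subset D,\qquad\vol(D)\ge c\epsilon^d,\qquad Z_\epsilon\le CV(\epsilon/2).
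\end{equation}
On $B(y,2\ell)\cap S_{\epsilon/2}$, the bounds~\eqref{e:interp} and~\eqref{e:p} give $P\le\epsilon/2+\epsilon'\le p+\epsilon$, which proves the inclusion. Next, let $x_*\in B(y,\ell)$ satisfy $P(x_*)=p$, and let $L\ge1$ be a Lipschitz constant of~$U$ on $B(0,R+2)$. Since $\epsilon\le\ell$, the cube $B(x_*,\epsilon/(2L))$ lies in $B(y,2\ell)$. On this cube $P\le p+2\epsilon'+\epsilon/2\le p+\epsilon$, so it lies in~$D$. Finally, by~\eqref{e:doubling} and~\eqref{e:basic},
\[
 Z_\epsilon\le\int_0^\infty e^{-\tau}V(\min\{\epsilon\tau,t_0\})\,d\tau+e^{-t_0/(2\epsilon)}\int e^{-U}dx\le CV(\epsilon/2).
\]

\step{3}{Conclusion}
Take $s=\epsilon/2$ in~\eqref{e:layer}. By~\eqref{e:scales} we have $\frac32\ell+C_0s^\kappa\le2\ell$, so by~\eqref{e:D} the first term is at most $CZ_t\vol(D)/Z_\epsilon$. Since $t\le\epsilon^2$, the second term is at most $Ct^d\le Ct^{d/2}\epsilon^d$. By~\eqref{e:basic} and~\eqref{e:D}, this is also at most $CZ_t\vol(D)/Z_\epsilon$.
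\end{proof}

\subsection{Boundedness of the weights (Lemma~\ref{l:weights})}

\begin{proof}[Proof of Lemma~\ref{l:weights}]
The bound on $G_0=\pi_1(z)/\nu(z)$ follows from~\eqref{e:basic}.

\case{1}{$1\le k<k_0$}
Here $\epsilon$, $\epsilon'$ and $\ell$ are bounded below, so $Z_\epsilon/Z_{\epsilon'}\le C$. If $y\notin Q$, then $w\le2^d$. If $y\in Q$, then $U$, $P$ and $\nabla P$ are bounded by~$C$ on $B(y,2\ell)$. Hence $\tilde f\ge c$ on $B(y,\ell)$, and~$D$ contains a cube of side~$c$. By~\eqref{e:fb} we get $f(z)\ge c$ and $b(x)\le C$, and so $w\le C$.

\case{2}{$k\ge k_0$}
If $y\notin Q$ and $w\ne0$, then $x\notin B(0,R-1)$, and~\eqref{e:far} gives $G_k\le2^d$. Now let $y\in Q$. On $B(y,\ell)$, the bounds~\eqref{e:interp} and~\eqref{e:p} imply
\[
 e^{-U/\epsilon'}\le Ce^{-p/\epsilon'}\tilde f,\qquad
 1+\frac U{\epsilon'}\le\Big(2+\frac p{\epsilon'}\Big)\Big(1+\frac{P-p}{\epsilon'}\Big).
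\]
The second inequality says that $\tilde f\le(2+p/\epsilon')^{2d}(1+U/\epsilon')^{-2d}$. Using~\eqref{e:fb} and Lemma~\ref{l:local} with $t=\epsilon'$, we obtain for $z\in B(y,\ell)$ that
\begin{equation}\label{e:forward}
 \frac{\pi_{k+1}(z)}{f(z)}\le\frac{Ce^{-p/\epsilon'}}{Z_{\epsilon'}}\int\tilde f\,dx
 \le Ce^{-p/(2\epsilon')}\min\Big\{1,\frac{\vol(D)}{Z_\epsilon}\Big\}.
\end{equation}
Together with~\eqref{e:p}, this proves~\eqref{e:envelope}. On~$D$ we have $U\le p+2\epsilon$, so for every~$x$,
\begin{equation}\label{e:backward}
 \frac{b(x)}{\pi_k(x)}\le\frac{CZ_\epsilon\,e^{p/\epsilon}}{\vol(D)}\,\one_D(x).
\end{equation}
Multiplying~\eqref{e:forward} and~\eqref{e:backward} gives $G_k\le C\exp(-p(\frac1{2\epsilon'}-\frac1\epsilon))$. By~\eqref{e:p} and $\epsilon'\le\epsilon/4$, the exponent is at most~$1/2$.
\end{proof}

\subsection{The backward chain (Lemma~\ref{l:prop})}

\begin{proof}[Proof of Lemma~\ref{l:prop}]
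\step{1}{Time reversal}
The center~$y$ has density $(4\ell_k)^{-d}$ on $B(x,2\ell_k)$. The density $f_{k,y}$ is positive exactly on $B(y,\ell_k)$, and $b_{k,y}(x)=0$ unless $|x-y|\le2\ell_k$. Hence for every $x\in\R^d$,
\begin{equation}\label{e:reversal}
\begin{split}
 \pi_k(x)K_k\varphi(x)={}&\frac1{(2\ell_k)^d}\int_Qb_{k,y}(x)\Big(\int_{B(y,\ell_k)}\varphi\,\pi_{k+1}\,dz\Big)dy\\
 &+a_k(x)\,\pi_{k+1}(x)\,\varphi(x),
\end{split}
\end{equation}
where $a_k(x)=(2\ell_k)^{-d}\vol(B(x,\ell_k)\setminus Q)$. When integrated over~$x$, the two terms give $\pi_{k+1}((1-a_k)\varphi)$ and $\pi_{k+1}(a_k\varphi)$. This proves the first assertion.

Fix $m\le M$, and define a Markov chain $X_m,X_{m-1},\dots,X_1$ with $X_m\sim\pi_m$ as follows. Given $X_{j+1}$, draw~$Y$ uniformly from $B(X_{j+1},\ell_j)$. If $Y\in Q$, draw $X_j\sim b_{j,Y}$, and otherwise set $X_j=X_{j+1}$. If $X_{k+1}$ has density $\varphi\,\pi_{k+1}$, then the right hand side of~\eqref{e:reversal} is the density of~$X_k$. By induction, $X_k$ has density $\pi_kH_{k,m}$.

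\step{2}{Displacement of the chain}
For $k_0\le j<m$ we have, almost surely,
\begin{equation}\label{e:displacement}
 |X_j-X_{j+1}|\le3\ell_j,\qquad U(X_j)\le U(X_{j+1})+2\eta_j .
\end{equation}
This is trivial if $Y\notin Q$. If $Y\in Q$, then $X_{j+1}\in B(Y,\ell_j)$ and $X_j\in D_{j,Y}$, which gives the first bound. It also gives $P_{j,Y}(X_j)\le P_{j,Y}(X_{j+1})+\eta_j$, and the second bound follows from~\eqref{e:interp}.

Now fix $k_0\le k<m$ and $y\in Q$. On the event $X_{k+1}\in B(y,\ell)$, the bounds~\eqref{e:displacement}, \eqref{e:scales} and~\eqref{e:interp} imply $X_m\in B(y,3\ell/2)$ and
\[
 p\le U(X_{k+1})+\epsilon'\le U(X_m)+2\sum_{j>k}\eta_j+\epsilon'\le U(X_m)+\epsilon .
\]
Since $\eta_m\le\epsilon/4$, we have $e^{U/\epsilon}e^{-U/\eta_m}\le C(1+U/\eta_m)^{-2d}$. Lemma~\ref{l:local} with $t=\eta_m$ therefore yields
\begin{equation}\label{e:hit}
 e^{p/\epsilon}\,\P\big(X_{k+1}\in B(y,\ell)\big)\le e\int_{B(y,3\ell/2)}e^{U/\epsilon}\,\pi_m\,dx\le\frac{C\vol(D)}{Z_\epsilon}.
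\end{equation}

\step{3}{Recurrence}
Take $\varphi=H_{k+1,m}$ in~\eqref{e:reversal} and divide by $\pi_k(x)$. The inner integral equals $\P(X_{k+1}\in B(y,\ell_k))$. By~\eqref{e:backward} and~\eqref{e:hit}, the resulting integrand in~$y$ is at most $C\one_{\{|x-y|\le2\ell_k\}}$. In the second term, $a_k$ takes values in $[0,1]$ and vanishes on $B(0,R-1)$, so~\eqref{e:far} applies. We conclude that
\[
 \sup H_{k,m}\le C_1+\tfrac12\sup H_{k+1,m},\qquad k_0\le k<m,
\]
for a constant~$C_1$. As $H_{m,m}=1$, it follows that $\sup H_{k,m}\le2C_1+1$ for $k_0\le k\le m$. By Lemma~\ref{l:weights}, the levels $k<k_0$ contribute at most a further factor~$C^{k_0}$.
\end{proof}

\section{The Monte Carlo error (Lemma~\ref{l:conc})}\label{s:conc}

The martingale used below has increments proportional to the running estimate of the normalizing constant. We control the mean square of this estimate over the levels, instead of its maximum. This avoids a union bound over the levels.

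\begin{proof}[Proof of Lemma~\ref{l:conc}]
\step{1}{Martingale decomposition}
Let $(z_k^i,G_k^i)$ be the pairs produced in step~$k$, and let $\E_k$ be the conditional expectation given everything that precedes the resampling of $x_k^1,\dots,x_k^N$. Set
\[
 \Gamma_0=1,\qquad\Gamma_{k+1}=\frac{\Gamma_k}N\sum_{i=1}^NG_k^i .
\]
Fix $1\le m\le M$ and a function~$\varphi$ with $|\varphi|\le1$. Put $\varphi_m=\varphi$ and $\varphi_k=K_k\varphi_{k+1}$ for $k<m$. Then $|\varphi_k|\le A$, and $\varphi_0$ is the constant $\pi_m(\varphi)$. The definition of resampling gives
\[
 \Gamma_{k+1}\,\E_{k+1}\varphi_{k+1}(x_{k+1}^i)=\frac{\Gamma_k}N\sum_{j=1}^NG_k^j\varphi_{k+1}(z_k^j),
\]
also when all the weights vanish. Telescoping, we obtain
\begin{equation}\label{e:mart}
\begin{split}
 \frac{\Gamma_m}N\sum_{i=1}^N\varphi(x_m^i)-\pi_m(\varphi)
 ={}&\sum_{k=0}^{m-1}\frac{\Gamma_k}N\sum_{i=1}^N\big(G_k^i\varphi_{k+1}(z_k^i)-\varphi_k(x_k^i)\big)\\
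 &+\sum_{k=1}^m\frac{\Gamma_k}N\sum_{i=1}^N\big(\varphi_k(x_k^i)-\E_k\varphi_k(x_k^i)\big).
\end{split}
\end{equation}
Listed in the order in which they are generated, the summands are martingale differences. At most $2N$ of them have index~$k$. Each of these is bounded by $2A^2\Gamma_k/N$, and $\Gamma_k$ is known before it is generated.

\step{2}{Stopping}
Let $\chi_k$ be the indicator of the event $\sum_{0\le j<k}\Gamma_j^2\le5M$. The sequence~$\chi_k$ is nonincreasing, and $\chi_0=\chi_1=1$. Since $\Gamma_k\le A\Gamma_{k-1}$, we have
\[
 \sum_{k=0}^M\chi_k\Gamma_k^2\le5M(1+A^2)\le10A^2M .
\]
Let $W_m(\varphi)$ be the right hand side of~\eqref{e:mart} with $\Gamma_k$ replaced by $\chi_k\Gamma_k$. The squares of the predictable bounds on its increments add up to at most $\sigma^2\defeq80A^6M/N$. Applying Hoeffding's lemma to each increment gives $\E e^{\lambda W_m(\varphi)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. Hence
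\begin{equation}\label{e:subgaussian}
 \P(|W_m(\varphi)|\ge s)\le2e^{-s^2/(2\sigma^2)},\qquad
 \E\exp\Big(\frac{W_m(\varphi)^2}{4\sigma^2}\Big)\le\sqrt2 ,
\end{equation}
where the second bound follows by averaging over a centered Gaussian~$\lambda$ of variance $1/(2\sigma^2)$.

Suppose $\chi_M=0$, and let $\tau<M$ be the last index with $\chi_\tau=1$. By~\eqref{e:mart} we have $\Gamma_j=1+W_j(1)$ for $1\le j\le\tau$. Therefore
\[
 5M<\sum_{j=0}^\tau\Gamma_j^2\le2M+2\sum_{j=1}^MW_j(1)^2 ,
\]
and so $M^{-1}\sum_jW_j(1)^2>1$. By Markov's inequality, convexity and~\eqref{e:subgaussian},
\[
 \P(\chi_M=0)\le e^{-1/(4\sigma^2)}\,\frac1M\sum_{j=1}^M\E\exp\Big(\frac{W_j(1)^2}{4\sigma^2}\Big)\le\sqrt2\,e^{-1/(4\sigma^2)} .
\]

\step{3}{Conclusion}
Let $\varphi=(h-\pi_M(h))/\|h\|_\osc$. Outside an event of probability at most $6e^{-\delta^2/(8\sigma^2)}$, we have $\chi_M=1$, $|W_M(1)|<1/2$ and $|W_M(\varphi)|<\delta/2$. In that case~\eqref{e:mart} gives
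\[
 \Big|\frac1N\sum_{i=1}^N\varphi(x_M^i)\Big|=\frac{|W_M(\varphi)|}{1+W_M(1)}<\delta .\qedhere
\]
\end{proof}

\section{Sampling from the local densities (Lemma~\ref{l:sampler})}\label{s:sampler}

In this section, constants depend only on the given semialgebraic functions, and not on the parameter~$a$. A fixed semialgebraic function~$\phi$ can be evaluated at bounded cost. Indeed, its graph is described by the signs of finitely many polynomials in $(a,s)$. For a given~$a$, one of them must vanish at $s=\phi(a)$ without vanishing identically in~$s$, since otherwise the graph would contain a vertical segment. It thus suffices to compute the real roots in~$s$ of these polynomials and to test each root.

We use cell decomposition~\cite{vdD} and the following preparation theorem, which is the semialgebraic case of the theorem of van den Dries and Speissegger~\cite{DS} for polynomially bounded o-minimal structures.

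\begin{proposition}[\cite{DS}]\label{p:prep}
Let $\phi_0,\dots,\phi_r\colon\R^p\times\R\to\R$ be semialgebraic. Then $\R^p\times\R$ is covered by finitely many semialgebraic sets, on each of which
\[
 t\ne\vartheta(a),\qquad\phi_i(a,t)=c_i(a)\,|t-\vartheta(a)|^{\lambda_i}\,u_i(a,t),\qquad|u_i-1|<\tfrac12,
\]
for all~$i$. Here $\vartheta,c_i,u_i$ are semialgebraic functions and $\lambda_i\in\mathbb Q$, all depending on the set.
\end{proposition}

Let $\mathcal C$ be the class of finite sums of products $\phi_0\prod_{i=1}^r\log\phi_i$, where $r\ge0$, and $\phi_0\ge0$ and $\phi_1,\dots,\phi_r\ge2$ are semialgebraic. Each function in~$\mathcal C$ can be evaluated at bounded cost. The next lemma shows that, up to constant factors, $\mathcal C$ is closed under integration.

\begin{lemma}\label{l:onedim}
Let $F\in\mathcal C$ be a bounded function on $\R^p\times[0,1]$. There is a function $\hat F\in\mathcal C$ on~$\R^p$ with $\hat F(a)\asymp\int_0^1F(a,t)\,dt$. Whenever $\hat F(a)>0$, one can evaluate and sample, at bounded cost, a probability density that is $\asymp F(a,t)/\hat F(a)$ for almost every~$t$.
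\end{lemma}

\begin{proof}
The conclusion is unaffected when~$F$ is replaced by a comparable function. It also passes to finite sums $\sum F_j$, by mixing the densities with probabilities proportional to $\hat F_j(a)$. So we may assume that~$F$ is a single product. After squaring $\phi_1,\dots,\phi_r$, we may assume that they are at least~$4$.

Apply Proposition~\ref{p:prep}, and take a cell decomposition of $\R^p\times[0,1]$ that is compatible with the resulting sets and with the signs of $t-\vartheta(a)$. Cells whose fibers over~$a$ are points can be ignored, and it suffices to treat~$F$ on one of the other cells. On such a cell we use the variable $v=|t-\vartheta(a)|$. It ranges over an interval $(\alpha(a),\beta(a))$, where $0\le\alpha<\beta$ are semialgebraic. For $i\ge1$ we have $c_iv^{\lambda_i}\ge\phi_i/2\ge2$, and hence
\[
 F\asymp c_0(a)\,v^{\lambda_0}\prod_{i=1}^r\Lambda_i,\qquad\Lambda_i\defeq\log\big(c_i(a)v^{\lambda_i}\big)\ge\log2 .
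\]
We split the base of the cell into three semialgebraic sets.

\case{1}{$\beta\le4\alpha$}
Each factor varies by a bounded ratio on $(\alpha,\beta)$. We take the uniform density, and let $\hat F$ be $\beta-\alpha$ times the value of~$F$ at the midpoint of the fiber.

\case{2}{$0<4\alpha<\beta$}
Cut the interval at $\sqrt{\alpha\beta}$. Substitute $v=\alpha e^s$ on the lower part and $v=\beta e^{-s}$ on the upper part. On either part $0<s<T$, where $T=\log\sqrt{\beta/\alpha}\ge\log2$, and
\[
 \Lambda_i=\Lambda_i^0(a)+\gamma_is,\qquad\gamma_i=\pm\lambda_i .
\]
Here $\Lambda_i^0$ is the logarithm of a semialgebraic function that is at least~$2$. The affine function~$\Lambda_i$ is positive on all of $(0,2T)$. So if $\gamma_i\le0$, then $\Lambda_i^0/2\le\Lambda_i\le\Lambda_i^0$ on $(0,T)$, and we replace $\Lambda_i$ by~$\Lambda_i^0$. Expanding the product of the other factors produces only nonnegative terms. Thus $F\,dt$ is comparable to a finite sum of measures
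\begin{equation}\label{e:model}
 \Phi(a)\,s^je^{\mu s}\,ds\quad\text{on }(0,T),
\end{equation}
where $\Phi\in\mathcal C$, and the integer $j\ge0$ and the rational~$\mu$ do not depend on~$a$.

Since $T\ge\log2$, the mass of~\eqref{e:model} is comparable to $\Phi$ if $\mu<0$, to $\Phi T^{j+1}$ if $\mu=0$, and to $\Phi T^je^{\mu T}$ if $\mu>0$. All three functions belong to~$\mathcal C$, because $e^T$ is semialgebraic. The exact value of $\int_0^Ts^je^{\mu s}ds$ is an elementary function of~$T$, so the normalized density of~\eqref{e:model} can be evaluated at bounded cost. We sample from it by rejection. If $\mu<0$, we draw a sum of $j+1$ independent exponential variables of rate~$|\mu|$, and accept it if it is less than~$T$. If $\mu\ge0$, we draw~$s$ by inversion from the density proportional to $e^{\mu s}$ on $(0,T)$, and accept it with probability $(s/T)^j$. The acceptance probability is bounded below: in the first case because $T\ge\log 2$, and in the second because $s\ge T/2$ with probability at least~$1/2$.

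\case{3}{$\alpha=0$}
Substitute $v=\beta e^{-s}$ with $0<s<\infty$. Positivity of~$\Lambda_i$ forces $\gamma_i\ge0$, and we again obtain measures of the form~\eqref{e:model}, now with $T=\infty$. As~$F$ is bounded, their masses are finite, so $\mu<0$ unless $\Phi\equiv0$. We conclude as in Case~2.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sampler}]
Set $g_d=g$. For $j=d,\dots,1$, apply Lemma~\ref{l:onedim} to $g_j$ in the variable~$x_j$, with parameter $(a,x_1,\dots,x_{j-1})$. Call the resulting function $g_{j-1}$ and the resulting density~$q_j$. By induction, $g_j$ is comparable to the integral of~$g$ over $x_{j+1},\dots,x_d$. In particular~$g_j$ is bounded, and $g_0(a)\asymp I(a)$.

Draw $x_1,\dots,x_d$ successively from $q_1,\dots,q_d$. Almost surely each $g_j$ is positive at the point drawn, so the next density is defined. The joint density is $q_a=q_1\cdots q_d$, which we set to zero where a factor is undefined. Where all the~$g_j$ are positive, we have almost everywhere
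\[
 q_a\asymp\prod_{j=1}^d\frac{g_j}{g_{j-1}}=\frac g{g_0}.
\]
On the rest of the cube, both~$q_a$ and~$g$ vanish almost everywhere by Fubini's theorem. Finally, on the null set where the comparison fails, we redefine $q_a$ to be $g/g_0$. Membership in this set can be tested at bounded cost.
\end{proof}

\section{Volume estimates (Proposition~\ref{p:examples})}\label{s:volume}

In both cases the sublevel sets are compact, so Assumption~\ref{A:reg} holds for large~$R$. It remains to verify the other two assumptions.

\subsection{Nondegenerate minimizers}\label{s:morse}

\begin{proof}[Proof of Proposition~\ref{p:examples}, part~(1)]
There are points $z_1,\dots,z_J$ and numbers $r_0,c_1\in(0,1)$ and $0<t_0\le r_0^2$ such that the cubes $B_j=B(z_j,r_0)$ are disjoint and cover~$S_{t_0}$, and
\begin{equation}\label{e:quadratic}
 c_1|x-z_j|^2\le U(x)-U(z_j)\le c_1^{-1}|x-z_j|^2\quad\text{on }B_j .
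\end{equation}
One may take the~$z_j$ to be the global minimizers. One may also include any nondegenerate local minimizers, and the constants below do not depend on the values~$U(z_j)$.

By~\eqref{e:quadratic}, for $t\le t_0$ we have
\[
 S_t\cap B_j\subset B\big(z_j,\sqrt{t/c_1}\big),\qquad\vol(S_t\cap B_j)\asymp(t-U(z_j))_+^{d/2}.
\]
The inclusion gives Assumption~\ref{A:finite} with $\kappa=1/2>2/5$. The volume estimate gives $V(t)\asymp t^{d/2}$, and hence~\eqref{e:doubling}. For $t\le\epsilon\le t_0$ it also gives
\[
 \frac{\vol(S_t\cap B_j)}{V(t)}\le C\Big(1-\frac{U(z_j)}t\Big)_+^{d/2}\le C\Big(1-\frac{U(z_j)}\epsilon\Big)_+^{d/2}\le C\,\frac{\vol(S_\epsilon\cap B_j)}{V(\epsilon)} .
\]
If $B(y,r)$ meets $S_t\cap B_j$, then $B(y,r+2\sqrt{\epsilon/c_1})$ contains $S_\epsilon\cap B_j$. Summing over these~$j$ proves~\eqref{e:domination}.
\end{proof}

\subsection{Analytic energies}
We use Hironaka's theorem~\cite{Hir} in the following form~\cite[Theorem~2.3]{Wat}. Every zero of a nonconstant real analytic function~$U$ has a neighborhood~$O$ for which there is a proper analytic map~$g$ from a $d$-dimensional analytic manifold to~$O$ with two properties. First, $g$ is an isomorphism over $O\setminus\{U=0\}$. Second, near each point of the manifold there are coordinates in which $U\circ g$ and $\det Dg$ are monomials times nonvanishing analytic functions.

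\begin{proof}[Proof of Proposition~\ref{p:examples}, part~(2)]
\step{1}{Charts}
The set $S_0$ is compact and has measure zero. Cover it by the interiors of finitely many compact sets, each inside a neighborhood~$O$ as above. Cover the preimages of these compact sets by finitely many coordinate cubes, split the cubes into orthants, and rescale. This produces finitely many smooth maps $g\colon[0,1]^d\to\R^d$, which we call charts, and a constant $c_1\in(0,1)$. Each chart is injective on $(0,1)^d$, and has multi-indices $\alpha,\beta$ such that
\[
 c_1u^\alpha\le U(g(u))\le c_1^{-1}u^\alpha,\qquad|\det Dg(u)|\asymp u^\beta .
\]
For sufficiently small $t_0<c_1^2$, the images of the charts cover $S_{t_0}\setminus S_0$. Charts with $\alpha=0$ miss $S_{t_0}$, and we discard them. By change of variables, every Borel set $E\subset S_{t_0}$ satisfies
\begin{equation}\label{e:charts}
 \vol(E)\asymp\sum_g\int_{g^{-1}(E)}u^\beta\,du .
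\end{equation}

\step{2}{Total volume}
For a chart and a nonempty set $I\subset\supp\alpha$, let $\lambda_I$ be the minimum of $(\beta_i+1)/\alpha_i$ over $i\in I$, and let $m_I$ be the number of indices that attain it. For $0<\tau\le1$,
\begin{equation}\label{e:FI}
 F_I(\tau)\defeq\int_{[0,1]^I}\one_{\{v^{\alpha_I}\le\tau\}}\,v^{\beta_I}\,dv\asymp\tau^{\lambda_I}\Big(\log\frac e\tau\Big)^{m_I-1}.
\end{equation}
Indeed, the substitution $s_i=-\alpha_i\log v_i$ shows that $F_I(\tau)$ is a constant times the probability that a sum of independent exponential variables, with rates $(\beta_i+1)/\alpha_i$, exceeds $\log(1/\tau)$.

Let~$\lambda$ be the least $\lambda_I$ over all charts and all~$I$, and let~$m$ be the largest $m_I$ among those with $\lambda_I=\lambda$. By~\eqref{e:charts} and~\eqref{e:FI}, we have $V(t)\asymp t^\lambda(\log(e/t))^{m-1}$ for $t\le t_0$. The bound $V(t)\ge ct^{d/2}$ in~\eqref{e:basic} forces $\lambda\le d/2$, and~\eqref{e:doubling} follows. Moreover, for every chart, every~$I$ and $t\le\epsilon\le t_0$,
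\begin{equation}\label{e:ratio}
 \Big(\frac t\epsilon\Big)^{\lambda_I}\Big(\frac{\log(e/t)}{\log(e/\epsilon)}\Big)^{m_I-1}\le C\,\frac{V(t)}{V(\epsilon)} .
\end{equation}
If $\lambda_I=\lambda$, this holds because $m_I\le m$. If $\lambda_I>\lambda$, it holds because the ratio of the logarithms lies between $1$ and $1+\log(\epsilon/t)$.

\step{3}{Local volume}
Choose $\kappa>0$ so that $\kappa\sum_i\alpha_i\le1/2$ for every chart, and let $n>2/\kappa$. Fix $t\le\epsilon\le t_0$ and a chart~$g$, and put $\sigma=\epsilon^\kappa$. A \emph{slice} is a subset of $[0,1]^d$ of the form
\[
 \{u:u_I=\sigma v,\ v\in[0,1]^I,\ u_{I^c}=u'\},
\]
where $I\subset\supp\alpha$ is nonempty, and $u'$ is fixed with $u_i'>\sigma$ for all $i\in\supp\alpha\setminus I$. Distinct slices are disjoint, and the image of a slice has diameter at most $C\sigma$. If $U(g(u))\le\epsilon$, then $u^\alpha\le\epsilon/c_1<\sqrt\epsilon$, so $u_i\le\sigma$ for some $i\in\supp\alpha$. Thus the slices cover $g^{-1}(S_\epsilon)$.

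On a slice we have $u^\alpha=\omega v^{\alpha_I}$ for a number $\omega\in[\sqrt\epsilon,1]$. Equip the slice with the measure $v^{\beta_I}dv$. The ratio of the measures of its intersections with $g^{-1}(S_t)$ and with $g^{-1}(S_\epsilon)$ is at most
\[
 \frac{F_I(t/(c_1\omega))}{F_I(c_1\epsilon/\omega)}\le C\,\frac{V(t)}{V(\epsilon)} .
\]
Here we used~\eqref{e:FI} and~\eqref{e:ratio}, together with $t\le t/(c_1\omega)\le1$ and $c_1\epsilon/\omega\le\sqrt\epsilon$.

If the image of a slice meets $B(y,r)$, then it lies in $B(y,r+C\sigma)$. Integrating over the~$u'$ for which this happens, and summing over~$I$, we obtain
\[
 \int_{g^{-1}(B(y,r)\cap S_t)}u^\beta\,du\le C\,\frac{V(t)}{V(\epsilon)}\int_{g^{-1}(B(y,r+C\sigma)\cap S_\epsilon)}u^\beta\,du .
\]
Summing over the charts and using~\eqref{e:charts} proves~\eqref{e:domination}.

Finally, the point $v=0$ of any slice is mapped into~$S_0$. Hence every point of~$S_\epsilon$ is within $C\epsilon^\kappa$ of~$S_0$. When~$S_0$ is finite, this is Assumption~\ref{A:finite}.
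\end{proof}

\section{The lower bound (Theorem~\ref{t:lower})}\label{s:lower}

We hide one minimizer in a nested sequence of cubes, in such a way that a query typically reveals only the next cube. In this section $\|\cdot\|$ is the Euclidean norm and $e_1$ is the first coordinate vector.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\step{1}{The family}
Let $W$ be a smooth even function with $W(s)=\frac12(|s|-2)^2$ for $|s|\ge1$, whose only critical point in $[-1,1]$ is a nondegenerate maximum at~$0$. Put
\[
 U_0(x)=W(x_1)+\frac12\sum_{i\ge2}x_i^2,\qquad z_0=2e_1 .
\]
Let $\zeta$ be a smooth function that equals~$1$ on $B(0,\frac12)$ and is supported in the interior of $B(0,1)$. Let $\rho\le1/200$ be a small constant, and let $r_j=\rho^{7^j}$. Given $\xi_0,\xi_1,\ldots\in[0,1]$, define $z_{j+1}=z_j+r_j^6\xi_je_1$, $B_j=B(z_j,r_j)$ and
\[
 U_{j+1}(x)=U_j(x)+\frac12\,\zeta\Big(\frac{x-z_j}{r_j}\Big)\big(\|x-z_{j+1}\|^2-\|x-z_j\|^2\big).
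\]
We have $B_{j+1}\subset B(z_j,r_j/2)$. By induction, $U_j=\frac12\|x-z_j\|^2$ on~$B_j$. For $J\ge j$, the difference $U_J-U_j$ is supported in the interior of~$B_j$.

The last factor in the definition of $U_{j+1}$ is affine in~$x$. Its slope is at most $2r_j^6$, and its size on~$B_j$ is at most $3r_j^7$. Hence $\|U_{j+1}-U_j\|_{C^6}\le Cr_j$. We fix~$\rho$ so small that the Hessian of every~$U_j$ has eigenvalues in $[\frac12,2]$ on $B(z_0,1)$. Then the critical points of~$U_j$ are the saddle at~$0$ and the minimizers $z_j$ and $-z_0$, where $U_j$ vanishes. The Laplacians are uniformly bounded, and $U_j=U_0$ outside~$B_0$. The basins of attraction are the half spaces $\{\pm x_1>0\}$. The bounds~\eqref{e:quadratic} hold with common constants, so each basin has mass at least~$c$ at all temperatures in $(0,1]$. By Section~\ref{s:morse}, the family~$\mathcal U$ of all such functions~$U_j$ satisfies the stated hypotheses.

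\step{2}{The test function}
Let~$J$ be the largest integer with $r_J\ge\eta^{1/4}$, so that $J\ge c\log\log(1/\eta)$ for small~$\eta$. Take $U=U_J$ and $h=\one_{B_J}$. Each of the cubes $B_J$ and $B(-z_0,\eta^{1/4})$ contributes $(1+o(1))(2\pi\eta)^{d/2}$ to~$Z_\eta$. Outside them $U\ge c\sqrt\eta$, so the rest contributes $o(\eta^{d/2})$. These estimates are uniform in~$\xi$, and so $\pi_\eta(B_J)\ge1/3$ for small~$\eta$. By~\eqref{e:goal}, with probability at least~$1/2$, more than a fraction $1/12$ of the output points lie in~$B_J$.

\step{3}{Counting queries}
Let the~$\xi_j$ be independent and uniform on $[0,1]$. Consider a modified run of the algorithm, with the same internal randomness, in which the $j$-th query is answered using~$U_j$ in place of~$U_J$. We stop this run if it attempts a $J$-th query. For $j<J$ let $y_j$ be its $j$-th query point, and let $y_J$ be a uniformly chosen output point, whenever these exist. The point~$y_j$ depends on~$\xi$ only through $\xi_0,\dots,\xi_{j-2}$, whereas $z_j$ is uniform on a segment of length $r_{j-1}^6$ given these variables. Therefore
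\[
 \P(y_j\in B_j\text{ for some }1\le j\le J)\le\sum_{j=1}^J\frac{2r_j}{r_{j-1}^6}=2\sum_{j=1}^Jr_{j-1}\le4\rho .
\]
Outside this event, the true and modified runs receive the same answers to their first $J-1$ queries. Hence the probability that the true run makes fewer than~$J$ queries, and that a uniformly chosen output point lies in~$B_J$, is at most~$4\rho$. By Markov's inequality, the probability that it makes fewer than~$J$ queries and puts more than a fraction $1/12$ of its output in~$B_J$ is at most $48\rho\le1/4$.

Comparing with Step~2, the algorithm makes at least~$J$ queries with probability at least~$1/4$. For some value of~$\xi$, its expected number of queries is thus at least~$J/4$.
\end{proof}

\begin{remark}\label{r:langevin}
Under the hypotheses of~\cite{Han}, which include $|\Delta U|\le C_\Delta$, consider ASMC with Langevin moves of duration $T\ge1$, with~$N$ particles and any schedule of~$M$ levels starting at a fixed temperature. By Girsanov's theorem, the density of each particle at time~$1$ is bounded by a constant. By the Feynman--Kac formula for the Fokker--Planck equation, running the diffusion for time~$T$ multiplies the supremum of a density by at most $e^{C_\Delta T}$. A resampled particle is one of~$N$ previous ones, so resampling multiplies a common bound on the densities by at most~$N$. The output points thus have densities at most $C(Ne^{C_\Delta T})^M$. On the other hand, $\pi_\eta$ gives mass~$3/4$ to a set of volume $C\eta^{d/2}$. Hence~\eqref{e:goal} with $\delta=\theta=1/2$ requires $M(\log N+C_\Delta T)\ge\frac d2\log(1/\eta)-C$, and therefore $MNT\ge c\log(1/\eta)$.
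\end{remark}

\end{document}
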